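\documentclass{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{natbib}
\usepackage{hyperref}

\newcommand\bfE{\mathbf E}
\newcommand\bY{\boldsymbol Y}
\newcommand\bmean{\boldsymbol m}
\newcommand\bxi{\boldsymbol\xi}
\newcommand\bzeta{\boldsymbol\zeta}
\newcommand\btheta{\boldsymbol\theta}
\newcommand\htheta{\widehat{\boldsymbol\theta}{}}
\newcommand\hpi{\widehat\pi}
\newcommand\KL{D_{\rm KL}}
\newcommand\Var{{\rm Var}}

\newtheorem{theorem}{Theorem}

\title{The risk bound for denoising by exponential weights\\
from a single change of measure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
This note is about denoising a signal by the exponentially weighted
aggregate. We give a simpler proof of the sharp oracle inequality of
Dalalyan (2022), with the same constants and for the same class of
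possibly asymmetric noise distributions. We compare the posterior with a
mixture of the oracle distribution and the posterior computed from a
coupled copy of the data. For the right mixture weights, the noise term has
mean zero and no longer needs to be bounded.
\end{abstract}

\section{Introduction}

Suppose that an unknown signal $\btheta^*\in\mathbb R^n$ is to be recovered
from the observation
\[
    \bY=\btheta^*+\bxi,
\]
where $\bxi$ is a random noise vector. Given a prior distribution $\pi_0$
on the candidate signals and a temperature $\beta>0$, the exponentially
weighted aggregate (EWA) is
\[
    \htheta=\int\btheta\,\hpi(d\btheta),\qquad\text{with}\qquad
    \hpi(d\btheta)\propto\exp\{-\|\bY-\btheta\|^2/\beta\}\,\pi_0(d\btheta).
\]
We call $\hpi$ the posterior. The benchmark for the risk of EWA is the
convex functional
\[
    R(\pi)=\int\|\btheta-\btheta^*\|^2\,\pi(d\btheta)+\beta\KL(\pi\|\pi_0),
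\]
defined on the probability distributions on $\mathbb R^n$. One would like
to establish the sharp oracle inequality
\begin{equation}\label{eq:oracle}
    \bfE[\|\htheta-\btheta^*\|^2]\leqslant\inf_\pi R(\pi).
\end{equation}
If $\pi_0$ is uniform on $m$ candidates, taking Dirac masses for $\pi$
shows that EWA then loses at most $\beta\log m$ against the best of them.

For Gaussian noise, inequalities of this type were derived from Stein's
lemma in \citep{LB}. Other distributions were reached in
\citep{DT08,DT12,Dal20} by a coupling: one adds to $\bxi$ a conditionally
centered vector $\bzeta$ such that $\bxi+\bzeta$ is distributed as
$(1+\alpha)\bxi$. The theorem considered here, which covers asymmetric
noise, is due to \citet{Dal22}, whose proof is the simplest that we know
of. That proof compares $\hpi$ with a fixed distribution $\pi$, which leaves
the term $\bfE[\bxi^\top\htheta]$. Most of the work goes into this term.
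Jensen's inequality bounds it by a difference of two log-partition
functions. The difference is transformed by the coupling and bounded by
Jensen's inequality again. Finally, one passes to the limit inside an
expression of the form $\alpha^{-1}\bfE\log\int\exp(\cdots)$.

Our purpose is to show that this term need not appear at all. Let $\hpi'$ be
the posterior obtained when the noise is
$\bxi'=(\bxi+\bzeta)/(1+\alpha)$. We compare $\hpi$ with
\[
    \rho=\frac{\hpi'+\alpha\pi}{1+\alpha}
\]
instead of $\pi$. The terms that are linear in the noise then cancel in
expectation, and a single change of measure proves the theorem. No
log-partition function has to be estimated, and the passage to the limit
uses only the continuity of $\htheta$ as a function of the data.

The ingredients are not ours. The coupling comes from \citep{DT08,DT12},
and the second of these papers already uses the fact that $\bxi'$ is a copy
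of $\bxi$. The change of measure is the basic PAC-Bayesian inequality
\citep{Zhang,Catoni}. Pairs such as $(\bxi,\bxi')$, with equal marginals and
linear regression, are familiar from Stein's method \citep{Stein,Rollin}.
Moving a minimizer slightly towards the oracle is a device from the analysis
of $Q$-aggregation \citep{DRZ}. Posteriors built on neighboring samples are
compared in stability arguments, for instance in the recent treatment of
EWA under random design by \citet{HRW}. What is new, as far as we know, is
the choice of $\rho$ and the cancellation that it produces.

\paragraph{Notation}
The Euclidean norm is $\|\cdot\|$ and the sup-norm is $\|\cdot\|_\infty$. A
distribution $\rho$ on $\mathbb R^n$ has mean
$\bmean_\rho=\int\btheta\,\rho(d\btheta)$ and variance
$\Var_\rho(\btheta)=\int\|\btheta-\bmean_\rho\|^2\rho(d\btheta)$. We set
$\KL(\rho\|\nu)=\int\log(d\rho/d\nu)\,d\rho$ if $\rho\ll\nu$, and
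$\KL(\rho\|\nu)=\infty$ otherwise. We write $x\wedge y=\min(x,y)$ and use
the conventions $0\cdot\infty=0$ and $x/0=x\cdot\infty$.

\section{Main result}

We state the theorem here and prove it in Section~\ref{sec:proof}. Given
$v,b\geqslant0$, a real random variable $\eta$ is called $(v,b)$-Bernstein
if
\begin{equation}\label{eq:bernstein}
    \bfE[e^{t\eta}]\leqslant\exp\Big\{\frac{vt^2}{2(1-b|t|)}\Big\}
    \qquad\text{whenever }b|t|<1.
\end{equation}
Expanding both sides at $t=0$ gives $\bfE[\eta]=0$ and
$\bfE[\eta^2]\leqslant v$. Conditional statements refer to regular
conditional distributions.

\begin{theorem}[\citealp{Dal22}]\label{thm}
Let $\pi_0$ be concentrated on a set $S_0\subset\mathbb R^n$ of sup-norm
diameter at most $\mathcal D_0\in[0,\infty]$. Let
$v,b:[0,1]\to[0,\infty)$, where $v(0)=0$, $v$ is differentiable at $0$ and
$b$ is continuous at $0$. Let $\mathcal F$ be a sigma algebra for which
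$\bxi$ is measurable. Suppose that for each $\alpha\in(0,1]$ there is a
random vector $\bzeta$ with
\[
    \bfE[\bzeta|\mathcal F]=0,\qquad
    \bxi+\bzeta\stackrel{\mathscr D}{=}(1+\alpha)\bxi,
\]
whose entries are, given $\mathcal F$, independent and
$(v(\alpha),b(\alpha))$-Bernstein. Then every positive
$\beta\geqslant2b(0)\mathcal D_0$ satisfies
\begin{equation}\label{eq:main}
    \bfE[\|\htheta-\btheta^*\|^2]\leqslant\inf_\pi R(\pi)
    +\Big(\frac{2v'(0)}{\beta-2b(0)\mathcal D_0}-1\Big)
    \bfE[\Var_{\hpi}(\btheta)].
\end{equation}
In particular, \eqref{eq:oracle} holds for all positive
$\beta\geqslant2v'(0)+2b(0)\mathcal D_0$.
\end{theorem}

Two comments relate this statement to the wording of \citep{Dal22}. First,
\eqref{eq:bernstein} is the normalization used in the proof given there. The
printed definition has $v^2$ in place of $v$, and its conditional version
lacks the factor $2$. That literal reading is covered too: apply
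Theorem~\ref{thm} to the function $2v^2$, whose derivative at $0$ vanishes.

Second, the measurability of $\bxi$ and the continuity of $b$ are used
without mention in the original proof, and neither can be dropped. To see
this, take $n=1$ and $\theta^*=0$. Without measurability, a standard
Gaussian $\xi$ with trivial $\mathcal F$, $\zeta=\alpha\xi$ and
$v(\alpha)=\alpha^2$ would yield \eqref{eq:oracle} for all $\beta>0$. Yet
for $\pi_0$ uniform on $\{0,1\}$ and $\beta\to0$, the risk tends to
$\mathbf P(\xi>1/2)$, while $\inf R\leqslant\beta\log2$. Without
continuity, one could reset $b(0)=0$ in Section~\ref{sec:bounded} and obtain
\eqref{eq:oracle} for Rademacher noise, $\beta=8$ and any prior. Yet for
$\pi_0$ uniform on $\{-a,a+1\}$ and $a\to\infty$, the risk is $a^2+a+O(1)$,
while $\inf R\leqslant a^2+8\log2$.

\section{Instantiation to standard noise distributions}

We briefly go through the examples of \citep{Dal22}. They are not used in
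the proof. In each of them, the entries of $\bxi$ are independent and
centered, and $\mathcal F=\sigma(\bxi)$ unless stated otherwise.

\subsection{Gaussian noise}

Let $\xi_i\sim\mathcal N(0,\sigma_i^2)$ with $\sigma_i\leqslant\sigma$. Draw
the $\zeta_i\sim\mathcal N(0,\alpha(2+\alpha)\sigma_i^2)$ independently of
each other and of $\bxi$. We may take $v(\alpha)=\alpha(2+\alpha)\sigma^2$
and $b=0$. Thus \eqref{eq:oracle} holds for $\beta\geqslant4\sigma^2$,
whatever the prior.

\subsection{Bounded, Bernoulli and binomial noise}\label{sec:bounded}

Let each $\xi_i$ lie in an interval of length $L$. Here it is convenient to
construct $\bxi'$ first, by the resampling that is customary in Stein's
method. Let $\widetilde\bxi$ be an independent copy of $\bxi$. Independently
for each $i$, set $\xi_i'=\widetilde\xi_i$ with probability
$\alpha/(1+\alpha)$ and $\xi_i'=\xi_i$ otherwise. Then $\bxi'$ is a copy of
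$\bxi$. Given $\bxi$, the entries of $\bzeta=(1+\alpha)\bxi'-\bxi$ are
independent, centered, bounded by $(1+\alpha)L$, and satisfy
\[
    \bfE[\zeta_i^2|\bxi]=\alpha\xi_i^2+\alpha(1+\alpha)\bfE[\xi_i^2]
    \leqslant\alpha(1+\alpha)\bfE[(\widetilde\xi_i-\xi_i)^2|\bxi]
    \leqslant\alpha(1+\alpha)L^2.
\]
A centered variable bounded by $K$ with variance at most $v$ is
$(v,K/3)$-Bernstein \citep[Exercise~2.8.5]{Versh}. Hence we may take
$v(\alpha)=\alpha(1+\alpha)L^2$ and $b(\alpha)=(1+\alpha)L/3$, and
\eqref{eq:oracle} holds for $\beta\geqslant2L^2+(2/3)L\mathcal D_0$.

Centered Bernoulli noise is the case $L=1$. If $\xi_i$ is $a>0$ times a sum
of $k$ independent centered Bernoulli variables, let $\mathcal F$ be
generated by the summands and resample each of them. The parameters $v$ add
up, which gives the condition $\beta\geqslant2a^2k+(2/3)a\mathcal D_0$.

\subsection{Double exponential noise}

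Let $\xi_i$ have density $(2\mu_i)^{-1}e^{-|x|/\mu_i}$ with
$\mu_i\leqslant\mu$. Independently of everything else, let $\zeta_i$ be zero
with probability $(1+\alpha)^{-2}$ and a fresh copy of $(1+\alpha)\xi_i$
otherwise. For $(1+\alpha)\mu|t|<1$,
\[
    \bfE[e^{t\zeta_i}]=\frac{1-\mu_i^2t^2}{1-(1+\alpha)^2\mu_i^2t^2}
    \leqslant\exp\Big\{\frac{\alpha(2+\alpha)\mu^2t^2}
    {1-(1+\alpha)\mu|t|}\Big\}.
\]
The equality shows that $\xi_i+\zeta_i$ is distributed as $(1+\alpha)\xi_i$.
The inequality gives $v(\alpha)=2\alpha(2+\alpha)\mu^2$ and
$b(\alpha)=(1+\alpha)\mu$, so \eqref{eq:oracle} holds for
$\beta\geqslant8\mu^2+2\mu\mathcal D_0$. Corollary~5 of \citep{Dal22} has
$4\mu^2$ in place of $8\mu^2$ because the factor $2$ of
\eqref{eq:bernstein} is left out in that example.

\section{Proof of Theorem~\ref{thm}}\label{sec:proof}

Assume that $\mathcal D_0<\infty$ and $\beta>2b(0)\mathcal D_0$. The
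limiting cases, and the fact that the hypotheses force $\bxi$ to be centered
and square integrable, are routine and are checked afterwards.

\paragraph{The change of measure}
We have $\beta\log(d\hpi/d\pi_0)(\btheta)
=2\bxi^\top\btheta-\|\btheta-\btheta^*\|^2+C$, where $C$ does not depend on
$\btheta$. Hence $\beta\KL(\rho\|\hpi)=R(\rho)-2\bxi^\top\bmean_\rho-C$
whenever $R(\rho)<\infty$. This vanishes at $\rho=\hpi$, so
\begin{equation}\label{eq:gibbs}
    R(\hpi)-R(\rho)+2\bxi^\top(\bmean_\rho-\htheta)=-\beta\KL(\rho\|\hpi).
\end{equation}
The choice $\rho=\pi_0$ shows that $R(\hpi)$ is integrable.

Take $\alpha$ so small that $\beta>2b(\alpha)\mathcal D_0$, and put
\[
    h(\btheta)=2\bzeta^\top(\btheta-\htheta)-c_\alpha\|\btheta-\htheta\|^2,
    \qquad c_\alpha=\frac{2v(\alpha)}{\beta-2b(\alpha)\mathcal D_0}.
\]
For $\btheta\in S_0$, the vector $2(\btheta-\htheta)/\beta$ is
$\mathcal F$-measurable with sup-norm at most $2\mathcal D_0/\beta$.
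Multiplying the $n$ conditional Bernstein bounds therefore gives
$\bfE[e^{h(\btheta)/\beta}|\mathcal F]\leqslant1$.

Let $\rho$ be a random distribution with $\bfE[R(\rho)]<\infty$, which may
depend on $\bzeta$. Integrating the inequality $u\leqslant e^u-1$ against
$\rho$, with $u=h/\beta-\log(d\rho/d\hpi)$, we get
\[
    \int h\,d\rho-\beta\KL(\rho\|\hpi)
    \leqslant\beta\int(e^{h/\beta}-1)\,d\hpi.
\]
Since $\hpi$ is $\mathcal F$-measurable, the right-hand side has nonpositive
expectation. In view of \eqref{eq:gibbs}, it follows that
\begin{equation}\label{eq:key}
    \bfE[R(\hpi)-R(\rho)]
    +2\bfE[(\bxi+\bzeta)^\top(\bmean_\rho-\htheta)]
    \leqslant c_\alpha\,\bfE\int\|\btheta-\htheta\|^2\rho(d\btheta).
\end{equation}

\paragraph{The choice of $\rho$}
Let $\hpi'$ and $\htheta'$ be the posterior and the aggregate computed from
$\btheta^*+\bxi'$, where $\bxi'=(\bxi+\bzeta)/(1+\alpha)$. The triples
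$(\bxi',\hpi',\htheta')$ and $(\bxi,\hpi,\htheta)$ have the same law. Fix
$\pi$ with $R(\pi)<\infty$ and take $\rho=(\hpi'+\alpha\pi)/(1+\alpha)$.
The second term of \eqref{eq:key} is then zero, because
\[
    \bfE[(\bxi+\bzeta)^\top\bmean_\rho]
    =\bfE[(\bxi')^\top(\htheta'+\alpha\bmean_\pi)]
    =\bfE[\bxi^\top\htheta]
    =\bfE[(\bxi+\bzeta)^\top\htheta].
\]
By convexity of $R$, the first term is at least
$\frac{\alpha}{1+\alpha}(\bfE[R(\hpi)]-R(\pi))$. Multiplying
\eqref{eq:key} by $(1+\alpha)/\alpha$ and using the bias--variance
decomposition under $\hpi'$, we obtain
\[
    \bfE[R(\hpi)]\leqslant R(\pi)+\frac{c_\alpha}{\alpha}
    \Big(\bfE[\Var_{\hpi}(\btheta)]+\bfE[\|\htheta'-\htheta\|^2]
    +\alpha n\mathcal D_0^2\Big).
\]
Now let $\alpha\to0$. Since $\bfE[\|\bzeta\|^2]\leqslant nv(\alpha)\to0$, we
have $\bxi'\to\bxi$ in probability. The aggregate is a bounded continuous
function of the noise, so $\bfE[\|\htheta'-\htheta\|^2]\to0$. Therefore
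\[
    \bfE[R(\hpi)]\leqslant R(\pi)
    +\frac{2v'(0)}{\beta-2b(0)\mathcal D_0}\,\bfE[\Var_{\hpi}(\btheta)].
\]
As $R(\hpi)\geqslant\|\htheta-\btheta^*\|^2+\Var_{\hpi}(\btheta)$, this
proves \eqref{eq:main}.\qed

\paragraph{Routine verifications}
The following three points are also needed in the proof of \citep{Dal22},
where they are left implicit.

\smallskip\noindent
\emph{Moments of the noise.}
We have $\bfE[\|\bxi+\bzeta\|^2|\mathcal F]\leqslant\|\bxi\|^2+nv(\alpha)$.
For $M>0$, the coupling and the concavity of $x\mapsto x\wedge M$ give
\[
    \bfE\big[\big((1+\alpha)^2\|\bxi\|^2\big)\wedge M
    -\|\bxi\|^2\wedge M\big]\leqslant nv(\alpha).
\]
By Fatou's lemma as $M\to\infty$, we get
$2\alpha\bfE[\|\bxi\|^2]\leqslant nv(\alpha)$, and hence
$\bfE[\|\bxi\|^2]\leqslant nv'(0)/2$. Taking means in the coupling then
yields $\bfE[\bxi]=0$.

\smallskip\noindent
\emph{The case $\mathcal D_0=\infty$.}
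Here $b(0)=0$, and we truncate the prior as in \citep{DT12}. Let $B_k$ be
the Euclidean ball with center $\btheta^*$ and radius $k\geqslant k_0$,
where $\pi_0(B_{k_0})>0$. Inequality \eqref{eq:main} holds for the prior
$\pi_0(\cdot|B_k)$, whose posterior is $\hpi(\cdot|B_k)$, with the
coefficient $2v'(0)/\beta-1$. We let $k\to\infty$.

Identity \eqref{eq:gibbs} is deterministic and valid for every prior. At
$\bxi=0$ it shows that
$\inf R=C=-\beta\log\int e^{-\|\btheta-\btheta^*\|^2/\beta}\pi_0(d\btheta)$,
so the infima for the truncated priors converge to the one for $\pi_0$. The
squared error and the posterior variance converge pointwise. Both are at
most $Q=\int\|\btheta-\btheta^*\|^2\hpi(d\btheta)<\infty$, because
conditioning on $B_k$ can only decrease this integral. Finally,
\eqref{eq:gibbs} with $\rho=\pi_0(\cdot|B_{k_0})$ gives
$Q\leqslant R(\rho)+2\|\bxi\|(\sqrt Q+k_0)$. Thus
$Q\leqslant2R(\rho)+4\|\bxi\|^2+4k_0\|\bxi\|$ is integrable, and dominated
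convergence applies.

\smallskip\noindent
\emph{The case $\beta=2b(0)\mathcal D_0$.}
If $v'(0)=0$, the moment bound gives $\bxi=0$ almost surely. Then
\eqref{eq:gibbs} yields $R(\hpi)\leqslant\inf R$, which implies
\eqref{eq:main}. If $v'(0)>0$, the right-hand side of \eqref{eq:main} is
infinite unless $\hpi$, and hence $\pi_0$, is a Dirac mass. In that case the
two sides are equal.

\end{document}
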